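# Sharp bounds on the degrees of freedom needed to follow the central path in elliptic optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theory of function space interior point methods keeps the iterates within an $L_\infty$ distance $c\sqrt\mu$ of the central path. We determine how many degrees of freedom a piecewise polynomial control needs for this. The setting is box constrained Poisson control in dimension $d=2,3$, with a fixed regularization parameter $\alpha$, sufficiently smooth state and adjoint state, and a regular free boundary. On shape regular simplicial meshes with arbitrary local degrees, the minimal number is of order $\mu^{-(3d-2)/8}$ if $c<1/(2\sqrt\alpha)$, and of order $\mu^{-(d-1)/4}$ if $c>1/(2\sqrt\alpha)$. If the meshes are nested, with hanging nodes allowed, and the degrees are bounded, the best order that can be maintained in the second case is $\mu^{-(d-1)/2}/|\log\mu|$.

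**AMS MSC 2020:** 49M15, 65N50, 41A25, 90C51

**Keywords:** interior point methods in function space, optimal control, adaptive mesh refinement, lower bounds

## 1 Introduction

This paper asks how far the discretization in the inexact continuation method of Weiser and Schiela [14] can be improved. For the underlying pathfollowing theory see [12]. We work with their model problem

$$\min\ \frac12\|y-\tilde y\|_{L_2}^2+\frac\alpha2\|u\|_{L_2}^2\quad\text{subject to}\quad -\Delta y=u,\quad y\in H_0^1,\quad \underline u\le u\le\overline u \tag{1}$$

on a bounded Lipschitz polyhedron $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, with $\tilde y\in L_\infty$, $\alpha>0$, and constants $\underline u<\overline u$. The central path $v(\mu)=(u,y,\lambda,\eta)(\mu)$ is given by the state equation and

$$y-\tilde y=\Delta\lambda,\qquad \alpha u-\lambda=\eta_1-\eta_2,\qquad \eta_1(u-\underline u)=\eta_2(\overline u-u)=\mu,\qquad\eta_i>0, \tag{2}$$

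with $\lambda\in H_0^1$. The norm $\|\cdot\|_V$ measures $u,\eta$ in $L_\infty$ and $y,\lambda$ in $H_0^1\cap L_\infty$. By [14, Thm. 2.4] the path exists for small $\mu$ and converges to the Kuhn-Tucker point $v^*$.

The analysis in [14] takes place in the neighborhood $\|v-v(\mu)\|_V\le c\sqrt\mu$ with a sufficiently small $c$. The implementation uses piecewise constant controls on adaptively refined meshes. Every discrete iterate in this neighborhood satisfies

$$\|u_h-u(\mu)\|_{L_\infty}\le c\sqrt\mu. \tag{3}$$

Since $u(\mu)$ is a smooth function of $\lambda(\mu)$, one may hope that higher order elements or better meshes make (3) cheap.

A *mesh* is a finite set of closed simplices with disjoint interiors and union $\overline\Omega$. Hanging nodes are allowed. A mesh is *shape regular* if the diameter $h_T$ of each simplex is at most $\kappa$ times its inradius, where $\kappa$ is fixed and sufficiently large. A *discrete control* is a polynomial of degree less than $r_T$ on each simplex $T$, with no continuity required. Its number $N$ of degrees of freedom is the sum of the local dimensions, so $N\ge\sum_T r_T^d/d!$.

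Put
$$c_*=\frac1{2\sqrt\alpha}.$$
For every problem that is regular in the sense of Definition 2.1, we prove that the least $N$ compatible with (3) has the following order as $\mu\to0$. Here $k\ge3$ is fixed.

| meshes | degrees | $0<c<c_*$ | $c>c_*$ |
|---|---|---|---|
| shape regular | $0$ | $\mu^{-d/2}$ | $\mu^{-d/2}$ |
| shape regular | $\le k$ | $\mu^{-(d-1)/2}$ | $\mu^{-(d-1)/4}$ |
| shape regular | arbitrary | $\mu^{-(3d-2)/8}$ | $\mu^{-(d-1)/4}$ |
| arbitrary | arbitrary | $\mu^{-(d-1)/4}$ | $\mu^{-(d-1)/4}$ |
| shape regular, nested | $\le k$ | $\mu^{-(d-1)/2}$ | $\mu^{-(d-1)/2}/\log(1/\mu)$ |

The last row refers to the sequence $\mu_j=4^{-j}$. Its last entry is an upper bound for all $j$ and a lower bound for infinitely many $j$.

Thus, on shape regular meshes, staying close to the smooth central path costs more than approximating its nonsmooth limit to the same order of accuracy. A wider neighborhood removes this difference if one remeshes. If one only refines, with bounded degrees, it saves exactly a logarithm.

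Some of the upper bounds follow familiar patterns. The first row corresponds to first order $L_\infty$ estimates as in [1]. Higher order elements with refinement along the free boundary were used in [8], and an interior point method with $hp$ elements was developed in [11]. The exponent $(d-1)/4$ comes from the approximation of convex surfaces by polytopes [4]. The resolution of layers at element boundaries by high degrees is known from [9]. Variational discretization [7] and control reduction [13] avoid a piecewise polynomial ansatz for the control and are not subject to our bounds. To our knowledge, the threshold $c_*$, the sharp order for arbitrary degrees, and the logarithmic law for nested meshes are new.

Throughout, $\varepsilon=\sqrt\mu$ is sufficiently small. Constants $C$ may depend on the problem, including $\alpha$, and on $c$, $\kappa$, and a degree bound if one is imposed. They never depend on $\mu$ or otherwise on the mesh.

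## 2 The central path

The optimal control $u^*$ is the projection of $\lambda^*/\alpha$ onto $[\underline u,\overline u]$. We introduce the switching functions
$$p_1=\lambda^*-\alpha\underline u,\qquad p_2=\alpha\overline u-\lambda^*,\qquad p=\min(p_1,p_2).$$

**Definition 2.1.** *Problem (1) is regular if $\lambda^*\in C^4(\overline\Omega)$, $y^*\in H^3\cap C^2(\overline\Omega)$, the free boundary $\Gamma=\{x\in\overline\Omega:p(x)=0\}$ is a nonempty subset of $\Omega$, and $\nabla\lambda^*\neq0$ on $\Gamma$.*

Regularity is assumed from now on. Of the smoothness conditions, the lower bounds use only $\lambda^*\in C^2(\overline\Omega)$.

The central path has a layer along $\Gamma$ with the profile
$$w(z)=\frac{\sqrt{z^2+4\alpha}-|z|}{2\alpha}.$$
This function is even and Lipschitz continuous, and it satisfies $0<w(z)\le w(0)=2c_*$ and $w(z)\le1/|z|$.

**Lemma 2.2.** *In $H^1_0\cap L_\infty$ we have $y(\mu)-y^*=o(\varepsilon)$ and $\lambda(\mu)-\lambda^*=o(\varepsilon)$. In $L_\infty$,*
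$$u(\mu)=u^*+\varepsilon w(p_1/\varepsilon)-\varepsilon w(p_2/\varepsilon)+o(\varepsilon),\qquad \eta_i(\mu)=\eta_i^*+\alpha\varepsilon w(p_i/\varepsilon)+o(\varepsilon). \tag{4}$$

*Proof.* For given $\lambda\in\mathbb R$, the pointwise equations in (2) determine $\eta$ and $u=U(\lambda)$, where $U$ is increasing. Put $\pi_1=\lambda-\alpha\underline u$ and $\pi_2=\alpha\overline u-\lambda$.

If $\pi_1\le\pi_2$, then $u$ lies in the lower half of $[\underline u,\overline u]$. Hence $\eta_2=O(\mu)$, and $s=u-\underline u$ solves $\alpha s-\mu/s=\pi$ with $\pi=\pi_1-\eta_2$. With $\pi_\pm=\max(\pm\pi,0)$, this gives
$$s=\pi_+/\alpha+\varepsilon w(\pi/\varepsilon),\qquad \eta_1=\pi_-+\alpha\varepsilon w(\pi/\varepsilon).$$
Both expressions are Lipschitz in $\pi$, uniformly in $\mu$. Also $\varepsilon w(\pi_2/\varepsilon)=O(\mu)$. The case $\pi_2\le\pi_1$ is symmetric. Thus (4) follows once $\lambda(\mu)-\lambda^*=o(\varepsilon)$ in $L_\infty$.

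Since $\Gamma$ is a null set, the same formulas and dominated convergence give $\|U(\lambda^*)-u^*\|_{L_2}=o(\varepsilon)$. Let $S=(-\Delta)^{-1}$ and $e=u(\mu)-u^*$, so that $\lambda(\mu)-\lambda^*=-S^2e$. Monotonicity of $U$ gives $\langle u(\mu)-U(\lambda^*),S^2e\rangle\le0$, and therefore
$$\|Se\|_{L_2}^2\le\langle U(\lambda^*)-u^*,S^2e\rangle\le o(\varepsilon)\|Se\|_{L_2}.$$
The operator $S:L_2\to H_0^1\cap L_\infty$ is bounded [6, Thm. 8.16]. This proves the claim for $\lambda$, hence (4). By (4), $\|e\|_{L_2}=o(\varepsilon)$, which proves the claim for $y$. □

**Remark 2.3.** Let $c>c_*$, and let $\|u_h-u^*\|_{L_\infty}\le\delta\varepsilon$ with $\delta<c-c_*$. On a sufficiently fine mesh, each simplex lies in one of the sets $\{p_i\ge\alpha(\overline u-\underline u)/4\}$. There one of the two layer terms of $u(\mu)$ is $O(\mu)$. Adding $c_*\varepsilon$ or $-c_*\varepsilon$ to $u_h$ on each simplex therefore yields (3).

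## 3 Lower bounds

The compact hypersurface $\Gamma$ has definite curvature at a point farthest from the origin. Hence it contains a patch $\Sigma$ which, after a rigid motion, is the graph of a $C^2$ function $F$ over a closed ball in $\mathbb R^{d-1}$, with $|\nabla F|\le1$ and $D^2F\ge I/C$. By symmetry we assume $p=p_1$ near $\Sigma$. Surface measure is denoted by $|\cdot|$.

**Lemma 3.1.** *For every hyperplane $H$ and every $t>0$,*
$$|\{x\in\Sigma:\operatorname{dist}(x,H)\le t\}|\le Ct^{(d-1)/2}.$$

*Proof.* We may assume $t\le1$. The signed distance has the form $\varphi(x')=a\cdot x'+bF(x')+\text{const}$ with $|a|^2+b^2=1$ and $b\ge0$. If $b\le1/2$, its derivative in the direction $a/|a|$ is at least $1/3$, and the measure is at most $Ct$.

Otherwise we use polar coordinates about the minimizer of $\varphi$ on the ball. The radial derivative at radius $\varrho$ is at least $\varrho/C$. On each ray, $\{|\varphi|\le t\}$ is therefore empty or an interval $[\varrho_1,\varrho_2]$ with $\varrho_2^2-\varrho_1^2\le Ct$. This gives length at most $C\sqrt t$ for $d=2$ and area at most $Ct$ for $d=3$. □

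Next we need a local form of the classical Bernstein-Markov inequalities, cf. [3].

**Lemma 3.2.** *Let $a\le0<b$, let $f$ be $\Lambda$-Lipschitz on $[a,b]$, and let $P$ be a polynomial of degree less than $r$ with $|P-f|\le\Lambda\varepsilon$ on $[a,b]$. If*
$$\rho:=\frac{\sqrt{|a|b}}{r}+\frac{b-a}{r^2}\ge\varepsilon,$$
*then $|P''(s)|\le C\Lambda/\rho$ for $|s|\le\rho/C$, with an absolute constant $C$.*

*Proof.* By reflection we may assume $|a|\le b$. Put $L=b-a$ and choose $\theta\in[0,\pi/2]$ with $|a|=L\sin^2(\theta/2)$. The entire function
$$s(\zeta)=a+\frac L2\Big(1-\cos\big(\theta+\tfrac\zeta r\big)\Big)=L\sin\frac\zeta{2r}\,\sin\Big(\theta+\frac\zeta{2r}\Big)$$
maps $\mathbb R$ into $[a,b]$, and $|s(\zeta)|\le\rho(|\zeta|+\zeta^2)$ there.

Consequently $(P(s(\zeta))-f(0))(\sin\zeta/\zeta)^2$ is bounded by $3\Lambda\rho$ on $\mathbb R$. It has exponential type at most $3$, so it is bounded by $3\Lambda\rho\, e^{3|\operatorname{Im}\zeta|}$ on $\mathbb C$ [2, Thm. 6.2.4]. Thus $|P(s(\zeta))-f(0)|\le C\Lambda\rho$ for $|\zeta|\le1$.

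Consider the circle $|\zeta|=1/3$ if $\theta\ge1/(3r)$, and the circle $|\zeta|=1$ otherwise. On it, the product formula gives
$$|s(\zeta)|\ge \frac{L}{Cr}\Big(\theta+\frac1r\Big)\ge\frac\rho C.$$
Since $s(0)=0$, Rouché's theorem shows that the image of the unit disc contains the disc $|s|<\rho/C$. Cauchy's estimate for $P-f(0)$ on this disc completes the proof. □

This relates the degree on a simplex to its size and its position relative to $\Gamma$.

**Lemma 3.3.** *There is a constant $M$ with the following property. Let $u_h$ satisfy (3), let $x\in\Sigma\cap T$, and put $t=\operatorname{dist}(x,\partial T)$.*

*(a) On any mesh, $t\le Cr_T\varepsilon$.*

*(b) On a shape regular mesh, $t\ge M\varepsilon$ implies $h_Tt\le Cr_T^2\varepsilon^2$.*

*(c) On a shape regular mesh, $c<c_*$ implies $h_T\le Cr_T^2\varepsilon$.*

*Proof.* We restrict $u_h$ and $u^*$ to a chord $\{x+se:a\le s\le b\}$ of $T$, with $|e|=1$, and call the restrictions $P$ and $f$. Note that $|a|,b\ge t$.

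Let $\nu$ be the unit normal of $\Gamma$ at $x$. For (a) take $e=\nu$. For (b) and (c), the inscribed ball of $T$ contains a point $z$ with $|\nu\cdot(z-x)|\ge h_T/\kappa$, and we let $e$ point towards $z$. Then $b\ge h_T/\kappa$ and $|\nu\cdot e|\ge1/\kappa$. In all cases $\gamma=\nabla p(x)\cdot e$ satisfies $|\gamma|\ge1/C$.

By (3) and (4), $|P-f|\le C_1\varepsilon$. Each assertion follows from the bound $\rho\le C\varepsilon$ for the quantity $\rho$ of Lemma 3.2. To prove this bound we may assume that $\rho/\varepsilon$ is so large that the lemma applies at all points used below.

Suppose $t\ge M\varepsilon$, as we may also do in (a). Since $f(s)=\underline u+(\gamma s)_+/\alpha+O(s^2)$,
$$P(M\varepsilon)-2P(0)+P(-M\varepsilon)\ge(|\gamma|M/\alpha-4C_1)\varepsilon-O(\varepsilon^2)\ge\varepsilon$$
for a sufficiently large fixed $M$. By Lemma 3.2 the left side is at most $C\varepsilon^2/\rho$. This proves (a) and (b).

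For (c), fix a large $Z>1$ and put $s_1=Z\varepsilon/|\gamma|$. If $b<Zs_1$, then $h_T\le C\varepsilon$ and we are done. Otherwise consider the functional
$$\mathcal L\varphi=(1-1/Z)\varphi(0)-\varphi(s_1)+\varphi(Zs_1)/Z.$$
It has norm $2$ and annihilates affine functions. Since $(\gamma s)_+$ is affine for $s\ge0$, (3) and (4) yield
$$\mathcal LP\ge\big((1-1/Z)\,2c_*-w(Z)-2c-o(1)\big)\varepsilon\ge\varepsilon/C,$$
provided $Z$ was chosen large enough. Lemma 3.2 gives $\mathcal LP\le C\varepsilon^2/\rho$, so again $\rho\le C\varepsilon$. □

Summation over the simplices now gives the lower bounds for a single mesh.

**Theorem 3.4.** *Let (1) be regular, and let a discrete control satisfy (3) with sufficiently small $\mu$. Then $N\ge\mu^{-(d-1)/4}/C$. On a shape regular mesh we have in addition:*

*(i) $N\ge\mu^{-d/2}/C$ if the control is piecewise constant;*

*(ii) $N\ge\mu^{-(d-1)/2}/C$ if $c<c_*$ and the degrees are bounded;*

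*(iii) $N\ge\mu^{-(3d-2)/8}/C$ if $c<c_*$, for arbitrary degrees.*

*Proof.* For $T$ meeting $\Sigma$, let $m_T=|\Sigma\cap T|$ and $t_T=\max_{x\in\Sigma\cap T}\operatorname{dist}(x,\partial T)$. Lemma 3.1, applied to the facets of $T$, and the trivial bound by the diameter give
$$m_T\le C\min(h_T^2,t_T)^{(d-1)/2},\qquad \sum_Tm_T\ge|\Sigma|. \tag{5}$$
By Lemma 3.3(a), $m_T\le Cr_T^d\varepsilon^{(d-1)/2}$, which proves the first claim.

If $c<c_*$, parts (b) and (c) of the lemma imply $h_T\le Cr_T^2\varepsilon$ and $h_Tt_T\le Cr_T^2\varepsilon^2$, whatever the size of $t_T$. The first inequality and (5) prove (ii), and also (iii) for $d=2$. For $d=3$ we obtain (iii) from
$$m_T\le C(h_T^2)^{3/4}t_T^{1/4}=Ch_T^{5/4}(h_Tt_T)^{1/4}\le Cr_T^3\varepsilon^{7/4}.$$

For (i), choose a ball of radius $2R$ in $\{p>0\}$ on which a fixed directional derivative of $u^*$ is at least $1/C$. A simplex meeting the concentric ball of radius $R$ contains a ball of radius $\min(h_T,R)/\kappa$ inside the larger one. Since $u^*$ oscillates by at most $C\varepsilon$ on $T$, it follows that $h_T\le C\varepsilon$. Covering the smaller ball takes at least $\varepsilon^{-d}/C$ such simplices. □

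## 4 Optimal meshes

All bounds of Theorem 3.4 are attained. In cases (i)–(iii) this holds even in the full norm of [14], with the unknowns of all variables counted.

**Theorem 4.1.** *Let (1) be regular and $c>0$. For small $\mu$ there are piecewise polynomial $v_h$ on conforming shape regular meshes with $\|v_h-v(\mu)\|_V\le c\sqrt\mu$ and the following numbers of unknowns:*

*(i) $O(\mu^{-d/2})$, with piecewise constant $u,\eta$ and linear $y,\lambda$;*

*(ii) $O(\mu^{-(d-1)/2})$, with piecewise linear $u,\eta$ and quadratic $y,\lambda$, on meshes that are nested along $\mu_j=4^{-j}$;*

*(iii) $O(\mu^{-(3d-2)/8})$, with degrees $O(\mu^{-1/8})$.*

*Moreover, (3) can be met by a piecewise cubic control with $N=O(\mu^{-(d-1)/4})$. If $c>c_*$, its mesh can be chosen conforming and shape regular.*

*Proof.* We first describe two mesh constructions.

*Graded meshes.* Let $0<h\le H\le1$ and $W\ge h$. Starting from a suitably labeled triangulation, mark and bisect all simplices with $h_T>H$, and all those with $h_T>h$ that meet $\{|p|\le W\}$. Restore conformity and repeat.

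The meshes remain shape regular, and the number of simplices added is at most a constant times the number marked [10, Thm. 6.1]. The set $\{|p|\le s\}$ has volume $O(s)$. Counting the marked simplices of each generation by volume gives $O(H^{-d}+Wh^{-d})$ simplices in total.

*Fitted meshes.* Take $W=h$ and $H$ small. Following Whitney's idea [15], we move the vertices away from $\Gamma$. Let $h_z$ be the largest diameter of a simplex at the vertex $z$. If $|p(z)|<\theta h_z$, move $z$ by $O(\theta h_z)$ along $\nabla p$ until $p(z)=\theta h_z$. For a small fixed $\theta$, shape regularity is preserved, and each simplex stays within the union of the old simplices touching it.

Let $\ell$ be the piecewise linear interpolant of $p$ on the new mesh, and cut the simplices along $\ell=0$. Number all vertices. Triangulate each piece by coning from its first vertex over the recursively triangulated faces not containing that vertex.

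The result is conforming and has a bounded number of simplices per old simplex. Each cut edge is divided in a ratio bounded away from $0$ and $\infty$. Up to scaling, the pieces thus range over a compact family of nondegenerate polytopes, and the result is shape regular.

We call a simplex meeting $\{|p|\le h\}$ a *layer simplex*. On it,
$$\ell\text{ is affine and does not change sign},\qquad|\ell|\le Ch,\qquad|p-\ell|\le Ch^2. \tag{6}$$

*Approximation.* Fix a small $\delta>0$. It suffices to achieve errors $C\delta\varepsilon$ with $C$ independent of $\delta$. By Lemma 2.2 we may replace $y(\mu),\lambda(\mu)$ by $y^*,\lambda^*$ and drop the remainders in (4). The remaining expressions in (4) are Lipschitz in $x$, uniformly in $\mu$. A uniform mesh of width $\delta\varepsilon$ thus gives (i).

For (ii), take the graded mesh with $h=\delta\varepsilon$, $H=\sqrt{\delta\varepsilon}$, and $W=\varepsilon/\delta$. Quadratic interpolation of $y^*,\lambda^*$ has error $CH^2$. On simplices meeting $\{|p|\le W\}$, constants suffice for $u,\eta$. On the others, the layer terms are at most $C\delta\varepsilon$ and $u^*,\eta^*$ are affine functions of $\lambda^*$, so linear interpolation suffices. There are $O(\varepsilon^{1-d})$ simplices. If each mesh is obtained by refining its predecessor, the bounds on the numbers of marked simplices form a geometric series with the same order.

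For (iii), fit a quasi-uniform mesh with $h=H=\sqrt{\delta\varepsilon}$. Only $u,\eta$ on the $O(h^{1-d})$ layer simplices need a new argument. By (6), they equal an affine function plus a multiple of $\varepsilon w(\ell/\varepsilon)$, up to an error $C\delta\varepsilon$. Since $|\ell|$ is affine there, it suffices to approximate $w$ within $\delta$ on $[0,Z]$, where $Z=Ch/\varepsilon$.

The function $\vartheta\mapsto w(Z\sin^2(\vartheta/2))$ has Lipschitz constant at most
$$\sqrt Z\,\sup_{z>0}\sqrt z\,|w'(z)|\le C\sqrt Z.$$
By Jackson's theorem [3, Ch. 7], a cosine polynomial of degree $n$ approximates it within $C\sqrt Z/n$. Hence algebraic degree $O(\varepsilon^{-1/4})$ suffices. The number of unknowns is
$$O\big(\varepsilon^{-(d-1)/2}\varepsilon^{-d/4}+\varepsilon^{-d/2}\big)=O\big(\varepsilon^{-(3d-2)/4}\big).$$

Finally, fit the graded mesh with $h=\sqrt{\delta\varepsilon}$ and $H=(\delta\varepsilon)^{1/4}$. It has $O(\varepsilon^{-(d-1)/2})$ simplices. By (6), $u^*$ is within $C\delta\varepsilon$ of an affine function on each layer simplex. Elsewhere cubic interpolation achieves this accuracy. For $c>c_*$, Remark 2.3 completes the proof.

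For arbitrary $c$, cut the layer simplices along $\ell=i\delta\varepsilon$ for the integers $|i|\le\lceil\delta^{-2}\rceil$, and triangulate the pieces. This multiplies their number by a constant, and $\varepsilon w(\ell/\varepsilon)$ oscillates by at most $C\delta\varepsilon$ on each piece. □

## 5 Nested meshes

A continuation method with adaptive refinement produces *nested* meshes $\mathcal T_j$: each simplex of $\mathcal T_{j+1}$ lies in one of $\mathcal T_j$. A facet that was fitted to $\Gamma$ at one level then remains in all later meshes. A better fitting facet can be placed next to it only at the price of small simplices. The next lemma is the basis for making this precise.

For a mesh $\mathcal T$, let $t_{\mathcal T}(x)$ be the distance from $x$ to the union of all facets. Faces of dimension $d-2$ are called *ridges*.

**Lemma 5.1.** *Let $\mathcal T$ be shape regular, let $B=B(x,R)\subset\Omega$ be an open ball, and suppose that no ridge meets $B(x,(\kappa+1)R)$. Then $B$ lies in one simplex or is divided between two simplices by a hyperplane. If $\mathcal T$ refines $\mathcal T'$ and $t_{\mathcal T'}(x)<R$, then $t_{\mathcal T}(x)=t_{\mathcal T'}(x)$.*

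*Proof.* Suppose that two facets $F_1,F_2$ of a simplex $T$ meet $B$, and take $z\in F_1\cap B$. The barycentric coordinate that vanishes on $F_2$ is at most $\kappa R/h_T$ at $z$. Shifting this weight to a vertex of $F_1\cap F_2$ moves $z$ by at most $\kappa R$ onto that ridge. This is a contradiction.

Hence each simplex meeting $B$ either contains $B$ or intersects it in a cap cut off by one hyperplane. The flat side of a cap is covered by the flat sides of finitely many other caps. One of these lies in the same hyperplane, and that cap is the complementary one.

If $t_{\mathcal T'}(x)<R$, there must be two caps, and they belong to different simplices of $\mathcal T'$. Both distances then equal the distance to the hyperplane. □

The following bound uses only the distance to $u^*$. By (4) it applies to (3) with any $c$. It applies equally to methods that follow no central path.

**Theorem 5.2.** *Let (1) be regular. Let $u_j$ be discrete controls with $N_j$ degrees of freedom on nested shape regular meshes, such that $\|u_j-u^*\|_{L_\infty}=O(2^{-j})$. If $d=3$, assume that the degrees are bounded. Then, for all large $n$,*
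$$\sum_{j=n}^{2n}2^{-(d-1)j}N_j\ge1/C. \tag{7}$$
*In particular, $N_j\ge 2^{(d-1)j}/(Cj)$ for some $j\in[n,2n]$.*

*Proof.* Write $\varepsilon_j=2^{-j}$ and $t_j=t_{\mathcal T_j}$. The functions $t_j$ are nonincreasing in $j$, and Lemma 3.3(a),(b) apply with $\varepsilon=\varepsilon_j$.

*The case $d=2$.* Let $Z_j=\{x\in\Sigma:t_j(x)>M\varepsilon_j\}$. By Lemma 3.3(b), a simplex meeting $Z_j$ has $h_T\le Cr_T^2\varepsilon_j$. Hence $|Z_j|\le CN_j\varepsilon_j$.

For $x\in\Sigma\setminus(Z_n\cup\dots\cup Z_{2n})$ there are two possibilities. The first is $t_n(x)=t_{2n}(x)\le M\varepsilon_n^2$. By Lemma 3.1, such points have total length at most $CN_n\varepsilon_n$.

The second is $t_j(x)<t_{j-1}(x)\le2M\varepsilon_j$ for some $j\in(n,2n]$. By Lemma 5.1, $x$ then lies within $C\varepsilon_j$ of a vertex of $\mathcal T_j$. Such points have total length at most $CN_j\varepsilon_j$. Summation gives (7).

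*The case $d=3$.* By Lemma 3.3(a), after enlarging $M$, we have $t_j\le M\varepsilon_j$ on $\Sigma$. The ridges are now edges, and the following observation lets us pass from edges to vertices.

If $B(x,2R)$ contains no vertex of a shape regular mesh, then every simplex meeting $B(x,R)$ has diameter at least $R$. It therefore occupies volume at least $R^3/C$ in $B(x,2R)$, so there are at most $C$ such simplices. Covering their edges by balls of radius $s\le R$ gives
$$|\{z\in\Sigma\cap B(x,R):z\text{ lies within }s\text{ of an edge}\}|\le CRs. \tag{8}$$

Let $\Sigma'\subset\Sigma$ be the patch over the concentric ball of half the radius. Let $K$ be a large constant, fixed below, and let $E$ be the set of points of $\Sigma'$ within $K\varepsilon_n$ of an edge of $\mathcal T_n$.

Cover $\Sigma'$ by $O(R^{-2})$ balls of radius $R=K'\varepsilon_n$, $K'\ge K$, whose doubles have bounded overlap. At most $CN_n$ of the doubles contain a vertex. By (8),
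$$|E|\le CK/K'+CK'^2N_n\varepsilon_n^2.$$
Once $K$ is fixed, we choose $K'$ so that the first term is at most $|\Sigma'|/2$. By Lemma 3.1, the set $E'=\{x\in\Sigma':t_n(x)\le2M\varepsilon_{2n}\}$ has area at most $CN_n\varepsilon_n^2$.

For $x\in\Sigma'\setminus(E\cup E')$ there is $j\in(n,2n]$ with
$$2M\varepsilon_j<t_n(x)\le4M\varepsilon_j.$$
We claim that $x$ lies within $O(K\varepsilon_j)$ of a vertex of $\mathcal T_j$. For fixed $K$, such points have area $O(N_j\varepsilon_j^2)$, so the claim implies (7). The constants in its proof are independent of $K$.

By Lemma 5.1, the facets of $\mathcal T_n$ form a single plane within $B(x,K\varepsilon_n/(\kappa+1))$. On the part of $\Sigma$ in the concentric ball of half the radius, $t_n$ is the distance to this plane. In graph coordinates, the signed distance has bounded second derivatives, and its modulus is at most $M\varepsilon_n$ on a disc of radius $K\varepsilon_n/C$. Its gradient there is thus at most $C/K+CK\varepsilon_n$, which is $O(1/K)$ for large $n$.

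Consequently, with $R=K\varepsilon_j/C_2$ for a suitable constant $C_2$,
$$t_j\le M\varepsilon_j<t_n\le5M\varepsilon_j\qquad\text{on }\Sigma\cap B(x,R).$$
By Lemma 5.1, every point of this set lies within $s=6M(\kappa+1)\varepsilon_j$ of an edge of $\mathcal T_j$. The set has area at least $R^2/C$. For sufficiently large $K$ this contradicts (8), unless $B(x,2R)$ contains a vertex of $\mathcal T_j$. □

Inequality (7) leaves room for distributing the cost evenly over the levels. This can be done by refitting different parts of $\Gamma$ at different times.

**Theorem 5.3.** *Let (1) be regular and $\delta>0$. There are nested shape regular meshes, with hanging nodes, and piecewise quadratic controls $u_j$ such that*
$$\|u_j-u^*\|_{L_\infty}\le\delta2^{-j},\qquad N_j=O\big(2^{(d-1)j}/j\big).$$
*For $c>c_*$ and large $j$, condition (3) with $\mu=4^{-j}$ can be met at the same order of cost.*

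*Proof.* It suffices to achieve the error $C2^{-j}$. A shift of the index then gives any $\delta$, and Remark 2.3 gives the last statement.

A *Kuhn simplex* is a set $\{0\le\xi_{\pi(1)}\le\dots\le\xi_{\pi(d)}\le1\}$ for a permutation $\pi$. It is the union of $2^d$ translated Kuhn simplices of half the size [5]. We represent each simplex as an affine image of a Kuhn simplex, and *refining* means applying this subdivision.

A simplex is *plain* if $p$ does not change sign on it. It has *type* $(m,n)$, for integers $4m/3\le n\le3m/2$, if it is the image of a Kuhn simplex under a map $x=x_T+2^{-m}A\xi$ and
$$|p-\ell|\le C_04^{-m}\ \text{ on }T,\qquad\text{where }\ell(x)=2^{-m}\xi_d-2^{-n}. \tag{9}$$
Every simplex of $\mathcal T_j$ will be plain with diameter at most $2^{-j/3}$, or of a type with $m\le j<n$.

This implies the error bound. On plain simplices we interpolate $u^*$ quadratically. On the others, (9) gives $p\ge-C2^{-j}$. Hence $u^*$ is within $C2^{-j}$ of $\lambda^*/\alpha$, which by (9) is within $C2^{-j}$ of an affine function.

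*Initial mesh.* Take a quasi-uniform mesh of small width $h$, and move its vertices as in Section 4 so that $|p|\ge\theta h$ at all of them, with a fixed $\theta>0$. Choose $m$ with $\theta h/4<2^{-m}\le\theta h/2$, and put $n=\lceil4m/3\rceil$. Cut along the levels $-2^{-n}$ and $2^{-m}-2^{-n}$ of the interpolant $\ell$, and triangulate without new vertices as before.

The simplices between the two levels have all their vertices on these levels. Ordering the lower vertices first shows that they have type $(m,n)$. By compactness, the mesh is shape regular and $\|A\|,\|A^{-1}\|\le a$, uniformly in $h$. All other simplices are plain, since $h^2=o(2^{-n})$. This mesh is $\mathcal T_m$, and we also use it for smaller indices.

We will keep $\|A\|,\|A^{-1}\|\le2a$. The constant $C_0$ is fixed in terms of $a$, $\theta$, and the second derivatives of $\lambda^*$, and only then is $h$ chosen small.

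*Passing from $\mathcal T_{n-1}$ to $\mathcal T_n$.* Put $t=2^{-n}$. In each simplex of a type $(m,n)$, repeatedly refine the simplices in the bottom layer with respect to $\xi_d$, until this layer is $\{-t\le\ell\le3t\}$. This creates $O(2^{(d-1)(n-m)})$ simplices. We call those in the final bottom layer *seeds of level $n$*. The others are plain, because $4^{-m}\le t^{4/3}$.

Run through all seeds of level $n$ in the mesh and label them cyclically with the integers $n'\in[4n/3,3n/2]$. For a seed $Q$ with label $n'$, put $t'=2^{-n'}$, so that $t^{3/2}\le t'\le t^{4/3}$. Let $\ell'$ be the first order Taylor polynomial of $p$ at a point of $Q$. On $Q$,
$$|p-\ell'|\le C_0t^2,\qquad|\ell-\ell'|\le Ct^{4/3}.$$

Refine $Q$ twice. The vertices now lie on the levels $\ell=-t,0,t,2t,3t$. A vertex on level $0$ or $t$ lies in the relative interior of a face of $Q$ that has an edge from level $-t$ to level $3t$. Move the vertex parallel to this edge until $\ell'=-t'$ or $\ell'=t-t'$, respectively.

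The displacements are $O(t^{4/3})$. The induced piecewise affine map has derivative $I+O(t^{1/3})$ and maps each face of $Q$ into itself. It is therefore a homeomorphism of $Q$, and the moved simplices partition $Q$.

The simplices between the two moved levels have type $(n,n')$, with $A$ replaced by $(I+O(t^{1/3}))A$. On the others, $\ell'\le-t'$ or $\ell'\ge t-t'$. They are plain because $t^2=o(t')$. Finally, refine all plain simplices until their diameters are at most $2^{-n/3}$.

Along any chain of ancestors, the distortion factors $1+O(2^{-n/3})$ occur with distinct $n$. Their product is at most $2$ if $h$ is small. This preserves the bounds on $A$ and proves shape regularity.

*Counting.* Let $L_m$ be the number of seeds of level $m$. In such a seed, the plane $\ell=0$ lies at one quarter of the height. It thus contains a point at distance at least $2^{-m}/C$ from the boundary of the seed. Since $|p-\ell|\le C2^{-4m/3}$, the interior of the seed contains a piece of $\Gamma$ of measure at least $2^{-(d-1)m}/C$.

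A later seed inside it has level at least $4m/3$. The seeds with levels in $I_n=[2n/3,3n/4]$ therefore have disjoint interiors, and
$$\sum_{m\in I_n}L_m2^{-(d-1)m}\le C|\Gamma|.$$
Apart from the initial simplices, the cyclic labeling produces at most $C(L_m/m+1)$ simplices of type $(m,n)$. Their treatment at stage $n$ creates at most
$$C\sum_{m\in I_n}\Big(\frac{L_m}m+1\Big)2^{(d-1)(n-m)}\le C\,\frac{2^{(d-1)n}}n$$
simplices. Summing over $n\le j$ gives $O(2^{(d-1)j}/j)$.

Every other simplex of $\mathcal T_j$ is initial or arose from the final refinement of plain simplices at some stage. The latter have diameter at least $2^{-j/3}/C$, so there are only $O(2^{dj/3})$ of them. □

## 6 Example

Regular problems exist for every $\alpha>0$. On $\Omega=(0,\pi)^d$ with bounds $\pm1$, put
$$\lambda^*=2\alpha\prod_{i=1}^d\sin x_i,\qquad u^*=\min(1,\lambda^*/\alpha),\qquad y^*=(-\Delta)^{-1}u^*,\qquad\tilde y=y^*+d\lambda^*.$$
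These functions satisfy the optimality conditions. The odd periodic extension of $u^*$ is Lipschitz, so $y^*\in W^{3,q}$ for all $q<\infty$. The free boundary $\{\prod_i\sin x_i=1/2\}$ lies in $\Omega$ and contains no critical point of $\lambda^*$.

For this problem and $c<c_*$, the elements used in [14] need order $\mu^{-1}$ unknowns in two dimensions. Raising each degree by one reduces this to $\mu^{-1/2}$, and no shape regular simplicial $hp$ discretization does better. In three dimensions the corresponding orders are $\mu^{-3/2}$ and $\mu^{-1}$, and unbounded degrees reduce the latter to exactly $\mu^{-7/8}$.

All these statements are asymptotic for fixed $\alpha$. We have not determined the orders at the threshold $c=c_*$ where the two columns of the table differ, nor the optimal order for nested meshes with unbounded degrees in three dimensions.

## References

[1] N. Arada, E. Casas, and F. Tröltzsch. Error estimates for the numerical approximation of a semilinear elliptic control problem. *Comput. Optim. Appl.* **23**, 201–229 (2002).

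[2] R.P. Boas. *Entire Functions.* (Academic Press, 1954).

[3] R.A. DeVore and G.G. Lorentz. *Constructive Approximation.* (Springer, 1993).

[4] R.M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* **10**, 227–236 (1974).

[5] H. Freudenthal. Simplizialzerlegungen von beschränkter Flachheit. *Ann. of Math.* **43**, 580–582 (1942).

[6] D. Gilbarg and N.S. Trudinger. *Elliptic Partial Differential Equations of Second Order.* (Springer, 1977).

[7] M. Hinze. A variational discretization concept in control constrained optimization: the linear-quadratic case. *Comput. Optim. Appl.* **30**, 45–61 (2005).

[8] R. Schneider and G. Wachsmuth. Achieving optimal convergence order for FEM in control constrained optimal control problems. *Proc. Appl. Math. Mech.* **15** (2015).

[9] C. Schwab and M. Suri. The $p$ and $hp$ versions of the finite element method for problems with boundary layers. *Math. Comp.* **65**, 1403–1429 (1996).

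[10] R. Stevenson. The completion of locally refined simplicial partitions created by bisection. *Math. Comp.* **77**, 227–241 (2008).

[11] D. Wachsmuth and J.-E. Wurst. An interior point method designed for solving linear quadratic optimal control problems with $hp$ finite elements. *Optim. Methods Softw.* **30** (2015).

[12] M. Weiser. Interior point methods in function space. *SIAM J. Control Optim.* **44**, 1766–1786 (2005).

[13] M. Weiser, T. Gänzler, and A. Schiela. A control reduced primal interior point method for a class of control constrained optimal control problems. *Comput. Optim. Appl.* **41**, 127–145 (2008).

[14] M. Weiser and A. Schiela. Function space interior point methods for PDE constrained optimization. ZIB Report 04-27, Zuse Institute Berlin (2004).

[15] H. Whitney. *Geometric Integration Theory.* (Princeton University Press, 1957).
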